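# Sum-Aware Lower Bounds and the Certifiability Threshold on Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

Theorems and proofs continuing the CERT-FLOW theory companion (Attri, July 2026)

## 1 Setting

A *layered network* of length $L\ge2$ and width $w$ has vertex layers $V_0,\dots,V_L$, each of size at most $w$. The edges from $V_{i-1}$ to $V_i$ form *stage* $i$. The edge set $E$ is known and contains a path from $s\in V_0$ to $g\in V_L$. The network is *complete* if every inner layer has $w$ vertices and all edges between consecutive layers are present.

Edge $e$ has an unknown real cost $c_e(t)$ in round $t$, with no bound on its size. Write $d(u,v)$ for the least cost of a $u$–$v$ path, and $\mathrm{OPT}=d(s,g)$. In each round the planner may read one edge and receives $c_e(t)+\eta_{e,t}$.

**Assumption 1 (A1: bounded drift).** *$|c_e(t+1)-c_e(t)|\le\rho$ for a known $\rho$.*

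The drift is *oblivious* if all costs are fixed in advance. It is *reactive* if the costs in round $t$ may depend on the readings before round $t$, including which edges were read. Costs are *static* if $\rho=0$.

**Assumption 2 (A2: noise scale).** *The $\eta_{e,t}$ are independent of each other and of the planner's coins. Each has a symmetric unimodal density, and $\mathbb P(|\eta_{e,t}|\le\sigma)\ge1/2$ for a known $\sigma$.*

No moments are needed. The case $\sigma=0$ means exact readings, and *Gaussian noise* means $\mathcal N(0,\sigma^2)$.

**Definition 1 (certified gap).** *A policy certifies gap $\varepsilon$ at level $\alpha$ in a given round if, for all admissible costs, its output satisfies $\mathrm{LB}\le\mathrm{OPT}\le\mathrm{UB}\le\mathrm{LB}+\varepsilon$ with probability at least $1-\alpha$.*

**The question.** Attri (2026) identifies two barriers to a narrow certificate. Noise along one fixed path averages to order $\sqrt L$ (T4 there), but the lower bound must account for every path and is argued to need slack linear in $L$ (T5). Drift adds a gap of order $\rho L^2$ (T2′). That bound is proved only for one construction, which leaves open the threshold for arbitrary sound certificates.

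We determine this threshold on every layered network of fixed width, up to factors polylogarithmic in $L$. Both barriers fall under randomized sensing: the minimum over exponentially many paths can be certified almost as tightly as the cost of a single path.

| Costs | Attri's certificate | Optimal gap | Theorems |
|---|---|---|---|
| static, $2\lvert E\rvert$ Gaussian readings | $\sigma L$ | $\sigma\sqrt L$ | 2, 5 |
| oblivious drift | $\rho L^2+\sigma L$ | $\rho L^{3/2}+(\rho\sigma^2)^{1/3}L$ | 3, 5 |
| reactive drift | $\rho L^2+\sigma L$ | $\rho L^{5/3}+(\rho\sigma^2)^{1/3}L$ | 4, 5 |

The table is for fixed $w$, fixed $\alpha\le1/10$ and large $L$, and omits polylogarithmic factors. Optimality is in the worst case over costs, under Gaussian noise, among all adaptive randomized policies.

Two restrictions are unavoidable. The certificate concerns the optimal cost, and naming a route of that quality is polynomially harder (Theorem 6). The width must also be small: the static rate fails at width of order $\ln L$ (Theorem 7).

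Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, $\alpha\le1/2$, and
$$K=(w\log_2 2L)^{Cw}.$$
Thus $K$ is polylogarithmic for fixed $w$, and $K=L^{o(1)}$ when $w=o(\ln L/\ln\ln L)$.

## 2 Distances from probes (S1)

Fix a cost vector. A *probe* $(i,\tau)$ returns an estimate of every cost in stage $i$. It is *accurate* if all its errors are at most $\tau$. The errors need not be centred, which will let probes absorb drift as well as noise. The *load* of a list of probes is $\sum\tau^{-2}$.

Append zero-cost edges to $g$ so that $L$ is a power of two; probes of these stages are answered exactly. Put $\ell=\log_2 2L$. A *dyadic interval* has the form $I=[a,b]=[p2^h,(p+1)2^h]\subseteq[0,L]$, and $|I|=b-a$.

A *mask* $H$ on $I$ consists of sets $H_i\subseteq V_i$ for $a<i<b$. It has width at most $k$ if all $|H_i|\le k$. Let $d_H(u,v)$ be the least cost of a $u$–$v$ path whose interior vertices lie in $H$, or $\infty$ if there is none. Finiteness can be decided without probes.

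We build three routines for masks of width at most $k$, with $u\in V_a$ and $v,x,y\in V_b$. In the last two, $d_H(u,x)$ and $d_H(u,y)$ are finite, and $\phi=d_H(u,x)-d_H(u,y)$.

- $\mathsf{Value}_k$ returns $d_H(u,v)$ within tolerance $\varepsilon$.
- $\mathsf{Compare}_k$, given $\theta$, answers "low" if $\phi<\theta-\varepsilon$ and "high" if $\phi>\theta+\varepsilon$. Otherwise either answer is allowed.
- $\mathsf{Diff}_k$ returns $\phi$ within $\varepsilon$.

A routine has *price* $p\ge1$ if every call makes at most $p|I|$ probes, with load at most $p|I|^2/\varepsilon^2$. The routine $\mathsf{Value}_0$ has price 1: it makes one probe if $|I|=1$ and otherwise returns $\infty$.

Every routine performs its full list of subcalls, using ignored dummy calls when it stops early or has fewer than $w$ vertices to treat. Interval lengths and tolerances are therefore deterministic, and interval positions depend only on coins.

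**Construction (halving).** We want $\sum_{i\le n}X_i$ within $\varepsilon$, where $n=2^r\le L$. Fix $\beta\ge1$, start with $S_0=\{1,\dots,n\}$, and put $n_j=n2^{-j}$. At level $j=0,\dots,r$, estimate every $X_i$ with $i\in S_j$ by a number $\hat X_i^j$, at tolerance
$$e_j=\frac{\varepsilon\sqrt{n_j}}{2n\ell\sqrt\beta}.$$
If $j<r$, then *halve*: pair up $S_j$, and form $S_{j+1}$ by keeping one member of each pair according to a fresh fair coin. With $\hat X^{-1}_i=0$, output
$$\hat S=\sum_{j=0}^r2^j\sum_{i\in S_j}\big(\hat X_i^j-\hat X_i^{j-1}\big).$$

Write $\xi_i^j=\hat X_i^j-X_i$ and $T_j=\sum_{S_j}\xi_i^j-2\sum_{S_{j+1}}\xi_i^j$. The $j$-th halving is *bad* if all $|\xi_i^j|\le e_j$ but $2^j|T_j|>\varepsilon/\ell$.

**Lemma 1 (sums).** *The construction uses at most $2n$ estimates, and $\sum_jn_je_j^{-2}\le4\ell^3\beta n^2/\varepsilon^2$. Conditionally on its past, each halving is bad with probability at most $2e^{-\beta}$. If all estimates meet their tolerances and no halving is bad, then $|\hat S-\sum_iX_i|\le\varepsilon$.*

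*Proof.* The first claims follow from $r+1\le\ell$. If all $|\xi_i^j|\le e_j$, then $T_j$ is a sum of $n_j/2$ terms of size at most $2e_j$ with independent signs. Hoeffding's inequality gives $|T_j|\le2e_j\sqrt{n_j\beta}=2^{-j}\varepsilon/\ell$, except with probability $2e^{-\beta}$. Finally,
$$\hat S-\sum_iX_i=\sum_{j<r}2^jT_j+n\sum_{i\in S_r}\xi_i^r,$$
and the last term has size at most $ne_r\le\varepsilon/\ell$. □

Call a routine *correct* if it meets its specification whenever its probes are accurate and none of its halvings, at any depth, is bad.

**Lemma 2 (a comparison splits the width).** *A correct $\mathsf{Value}_{k-1}$ of price $p$ gives a correct $\mathsf{Compare}_k$ of price $16w^2\ell^2p$.*

*Proof.* Set $H_a=\{u\}$. For $i=b-1,b-2,\dots,a$ we partition $H_i$ into $A_i$ and $B_i$. On reaching layer $i$, the masks $A$ and $B$ will have width at most $k-1$ on all later layers.

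*One step.* For every dyadic $J\subseteq I$ with left end $i$, call $\mathsf{Value}_{k-1}$ at tolerance $\varepsilon/(2\ell)$, for both masks and all pairs of end vertices. The interval $[i,b]$ is a union of at most $\ell$ dyadic intervals, and all of them have now been treated. Take the min-plus product of their estimates, restricting junction vertices to the mask. For each $z\in H_i$ this gives estimates $\hat d_A(z,x)$ and $\hat d_B(z,y)$ with error at most $\varepsilon/2$.

Put $z$ in $A_i$ if
$$\hat d_A(z,x)\le\hat d_B(z,y)+\theta,$$
and in $B_i$ otherwise. If $B_i$ is empty, answer "low". If $A_i$ is empty, answer "high". Otherwise both parts have size at most $k-1$, and we continue. The routine stops by $i=a$.

*Correctness.* Suppose $\phi<\theta-\varepsilon$, and let $u=z_a,\dots,z_b=x$ be a shortest path in $H$. We show by backward induction that $z_i\in A_i$ in every processed layer.

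The later interior vertices of the path lie in $A$, so
$$d_A(z_i,x)=d_H(u,x)-d_H(u,z_i).$$
Restricting a mask cannot lower a distance, so
$$d_B(z_i,y)\ge d_H(z_i,y)\ge d_H(u,y)-d_H(u,z_i).$$
Hence $\hat d_A(z_i,x)-\hat d_B(z_i,y)\le\phi+\varepsilon<\theta$, and $z_i\in A_i$. The answer is therefore "low". If $\phi>\theta+\varepsilon$, the same argument keeps a shortest path to $y$ inside $B$, and the answer is "high".

*Price.* Each dyadic $J\subseteq I$ receives $2w^2$ calls. Use $\sum_J|J|\le\ell|I|$ for the number of probes and $\sum_J|J|^2\le2|I|^2$ for the load. □

**Lemma 3 (differences).** *A correct $\mathsf{Value}_{k-1}$ of price $p$ gives a correct $\mathsf{Diff}_k$ of price $129w^2\ell^3p$. The same holds for two sources and one common target.*

*Proof.* Probe every stage of $I$ at tolerance $\varepsilon$. This locates $\phi$ in an interval of length $4|I|\varepsilon$. Bisect it $\log_2(4|I|)\le2\ell$ times, using $\mathsf{Compare}_k$ at tolerance $\varepsilon/2$. Throughout, $\phi$ stays within $\varepsilon/2$ of the current interval. The last interval has length $\varepsilon$, so its midpoint is within $\varepsilon$ of $\phi$.

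The price is at most $1+2\ell\cdot4\cdot16w^2\ell^2p$. Reversing all edges gives the second statement. □

**Lemma 4 (values from differences).** *A correct $\mathsf{Diff}_k$ of price $p$, in both directions, gives a correct $\mathsf{Value}_k$ of price $8w\ell^6\beta p$.*

*Proof.* Return $\infty$ if $H$ contains no $u$–$v$ path. Otherwise fix any such path $\pi$. For dyadic $J=[i,j]\subseteq I$, put $D_J=d_H(\pi_i,\pi_j)$.

Let $X_J=D_J$ if $|J|=1$. If $J$ has halves $J^-$ and $J^+$, let $X_J=D_J-D_{J^-}-D_{J^+}$. By telescoping,
$$d_H(u,v)=\sum_{J\subseteq I}X_J. \tag{1}$$

A term with $|J|=1$ takes one probe. If $J$ has midpoint $m$, then
$$X_J=\min_x\Big\{\big[d_H(\pi_i,x)-d_H(\pi_i,\pi_m)\big]+\big[d_H(x,\pi_j)-d_H(\pi_m,\pi_j)\big]\Big\},$$
where $x$ ranges over the vertices of $H_m$ for which both distances are finite. So $2w$ calls to $\mathsf{Diff}_k$ at tolerance $e/2$ estimate $X_J$ within $e$. They make at most $wp|J|$ probes, with load at most $2wp|J|^2/e^2$.

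There are at most $\ell$ interval lengths in (1). For each, apply Lemma 1 with $n=|I|/|J|$ and tolerance $\varepsilon/\ell$. The total number of probes is at most $2\ell wp|I|$, and the load is at most $\ell\cdot4\ell^5\beta\cdot2wp\,|I|^2/\varepsilon^2$. □

**Theorem 1 (S1: all distances at the single-path load).** *For every layered network and every $\varepsilon>0$, there is a randomized algorithm that makes probes $(i_1,\tau_1),\dots,(i_Q,\tau_Q)$ and has the following properties.*

*(a) The number $Q$ and the tolerances $\tau_j\le\varepsilon$ are deterministic. Each $i_j$ depends only on coins tossed before probe $j$.*

*(b) $Q\le KL\ln(1/\alpha)$ and $\sum_j\tau_j^{-2}\le KL^2\ln(1/\alpha)/\varepsilon^2$.*

*(c) Suppose each coin is independent of all earlier coins and answers. Then the probability that all probes are accurate, yet some distance $d(u,v)$ is estimated with error above $\varepsilon$, is at most $\alpha$.*

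*Proof.* By Lemmas 3 and 4, $\mathsf{Value}_w$ is correct and has price $(1032w^3\ell^9\beta)^w$.

A call of $\mathsf{Value}_k$ on $I$ performs at most $\ell^2$ halvings itself. Its calls to $\mathsf{Value}_{k-1}$ have total interval length at most $2w\ell\cdot2\ell\cdot2w^2\ell\,|I|$. By induction, $\mathsf{Value}_w$ performs at most $M=L(9w^3\ell^3)^w$ halvings in all. Take $\beta=\ln(8M)\le C(w\ell)^2$. The price is then at most $K$. Conditionally on its past, a call contains a bad halving with probability at most $1/4$.

Use the mask containing all vertices. For each dyadic interval and each pair of end vertices, take the median of $R$ calls at tolerance $\varepsilon/(2\ell)$. Here $R$ is the least odd integer that is at least $8\ln(2Lw^2/\alpha)$. By the Azuma–Hoeffding inequality, half of these calls contain a bad halving with probability at most $e^{-R/8}$. There are at most $2Lw^2$ medians, so a union bound costs $\alpha$.

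Every interval is a union of at most $2\ell$ dyadic intervals. Min-plus products therefore give all distances within $\varepsilon$, which proves (c). The bounds $\sum_J|J|\le\ell L$ and $\sum_J|J|^2\le2L^2$ give (b). The dummy-call convention gives (a). □

**Remark 1 (earlier work and the new step).** Lemma 1 is a form of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and is close to the precision sampling of Andoni, Krauthgamer and Onak (2010). Syed and Wang (2023, arXiv:2301.04095) nest multilevel estimators to any fixed depth at nearly the Monte Carlo rate. A shortest-path recursion has $L$ nested minima, so their result does not apply to it. The midpoint identity in Lemma 4 is classical (Hirschberg, 1975).

Induction on width goes back to Newman (2002), who tests width-$w$ read-once branching programs with $(2^w/\epsilon)^{O(w)}$ exact queries, independently of the length. Amir, Goldreich and Rothblum (*Doubly Sub-linear Interactive Proofs of Proximity*, 2025) approximate the distance to such programs. We need the accuracy exponent to be 2 at every width, with inexact answers and unbounded costs.

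The new step is Lemma 2, which splits the network according to the unknown costs. Vertices near a tie may be misclassified in every layer, but these mistakes never reach the path that decides the comparison.

## 3 The lower bound can be sum-aware (S2)

In this section and the next, run Theorem 1 with tolerance $\varepsilon$ and failure probability $\alpha/2$. Put
$$\Lambda=K\ln(2/\alpha),\qquad W=\Lambda L^2/\varepsilon^2,\qquad\lambda=\ln(4w^2\Lambda L/\alpha).$$
Then $Q\le\Lambda L$ and $\sum_j\tau_j^{-2}\le W$. Also $\Lambda\ge1$ and $1\le\lambda\le K\ln(1/\alpha)$.

Suppose each edge estimate in each probe misses its tolerance with probability at most $2e^{-\lambda}$. Then all probes are accurate except with probability $\alpha/2$. If the independence condition in Theorem 1(c) holds, all distances are estimated within $\varepsilon$ with probability at least $1-\alpha$. Theorems 2–4 therefore hold simultaneously for all start–goal pairs.

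**Theorem 2 (S2: two-sided sum-aware certificate).** *Let costs be static and noise Gaussian, and let $N\ge1$. On every layered network, one reading of each edge and at most $N$ further readings certify gap*
$$K\ln(1/\alpha)\,\frac{\sigma L}{\sqrt N}$$
*at level $\alpha$. The further readings are chosen at random before any data are seen.*

*Proof.* We may assume $\sigma>0$. Let $\tau_0=\sigma\sqrt{2\lambda}$. Answer probes with $\tau_j\ge\tau_0$ from the first readings. For any other probe, average $\lceil\tau_0^2/\tau_j^2\rceil\le2\tau_0^2/\tau_j^2$ fresh readings of each edge in its stage.

Each estimate fails with probability at most $2e^{-\lambda}$, and no answer depends on later coins. There are at most $4w^2\sigma^2\lambda W$ further readings. This equals $N$ for $\varepsilon=2w\sigma L\sqrt{\lambda\Lambda/N}$. Report the estimate of $\mathrm{OPT}$ plus or minus $\varepsilon$. □

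**Remark 2 (relation to T5).** Take the complete network of T5, with fixed $w$, and allow $N=L$ readings beyond the one per edge used there. Both ends of the certificate then lie within $\sigma\sqrt L$ times a polylogarithm of $\mathrm{OPT}$, for arbitrary costs. T5 remains true as stated, since it measures slack from a plug-in value that is itself linearly far from $\mathrm{OPT}$.

Unequal allocation is essential. On a chain of $n$ two-way choices, estimating $\mathrm{OPT}$ amounts to estimating $\sum_i|\theta_i|$. With one unit-variance reading per coordinate, the minimax root-mean-square error for that sum has order $n/\sqrt{\ln n}$ (Cai and Low, 2011). Chen, Gupta, Li, Qiao and Wang (2017, arXiv:1706.01081) found a related gain from random allocation when testing a Euclidean norm.

## 4 The certifiability threshold (S3)

Let $n(\tau)$ be the least odd integer that is at least $32\lambda\max(1,\sigma^2/\tau^2)$. Then $n(\tau)\le34\lambda\max(1,\sigma^2/\tau^2)$.

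**Lemma 5 (a probe under drift).** *Assume A1–A2 with $\rho>0$. Take $n(\tau)$ readings of edge $e$ at prescribed rounds within $\tau/(2\rho)$ of $t$. Their median is within $\tau$ of $c_e(t)$, except with probability $2e^{-\lambda}$.*

*Proof.* Drift moves the median by at most $\tau/2$, which settles the case $\sigma=0$. Otherwise, the function $x\mapsto\mathbb P(0\le\eta\le x)$ is concave and is at least $1/4$ at $\sigma$. Hence
$$\mathbb P(\eta>\tau/2)\le\tfrac12-\tfrac18\min(1,\tau/\sigma).$$
By Hoeffding's inequality, the median noise exceeds $\tau/2$ with probability at most $e^{-\lambda}$. The lower tail is symmetric. □

**Theorem 3 (S3a: oblivious drift).** *Assume A1–A2, with oblivious drift and $\rho>0$. On every layered network, a random periodic schedule with at most one reading per round certifies gap*
$$G=K\ln^2(1/\alpha)\Big(\rho L^{3/2}+(\rho\sigma^2)^{1/3}L\Big)$$
*at level $\alpha$ in each round $t\ge G/\rho$.*

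*Proof.* Toss all coins once. For each probe $j$ and each $h\le w^2$, create a job that repeatedly reads the $h$-th edge of stage $i_j$, or idles if there is none. Its period $P_j$ is the largest integer power of two not exceeding $\tau_j/(2\rho\,n(\tau_j))$.

By Cauchy–Schwarz, $\sum_j\tau_j^{-1}\le\sqrt{QW}\le\Lambda L^{3/2}/\varepsilon$. Also $\sum_j\tau_j^{-3}\le W^{3/2}$. Therefore
$$\sum_j\frac{w^2}{P_j}\le136w^2\lambda\rho\left(\frac{\Lambda L^{3/2}}{\varepsilon}+\frac{\sigma^2\Lambda^{3/2}L^3}{\varepsilon^3}\right).$$
This is at most 1 for $\varepsilon=272w^2\lambda\Lambda\big(\rho L^{3/2}+(\rho\sigma^2)^{1/3}L\big)$. In particular, all periods are integers.

Assign the jobs disjoint residue classes of rounds, in increasing order of period. At each step the occupied rounds form a union of classes modulo the current period, of density below 1, so a free class exists. This is the standard pinwheel construction (Holte, Mok, Rosier, Tulchinsky and Varvel, 1989). The assignment does not depend on the coins.

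In round $t$, answer probe $j$ with the medians of the last $n(\tau_j)$ readings of its jobs. These readings exist once $t\ge\varepsilon/(2\rho)$. Conditionally on the coins, Lemma 5 applies to them.

It remains to check the independence condition. Given the costs and the whole noise array, the answer to probe $j$ is a function of $i_j$. By Theorem 1(a), it depends only on coins that precede the probe in the algorithm's own order. The physical order of the readings is irrelevant. We obtain gap $2\varepsilon\le G$. □

**Theorem 4 (S3b: reactive drift).** *Assume A1–A2, with reactive drift and $\rho>0$. On every layered network, a randomized policy with at most one reading per round certifies gap*
$$G=K\ln^2(1/\alpha)\Big(\rho L^{5/3}+(\rho\sigma^2)^{1/3}L\Big)$$
*at level $\alpha$ in each round $t\ge G/\rho$.*

*Proof.* Use the odd rounds to sweep cyclically through $E$. Put
$$\tau_0=\max(\sigma,\,136\rho\lambda w^2L),\qquad h=\lceil34\lambda w^2\tau_0^2W\rceil.$$
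The last $n(\tau_0)\le34\lambda$ sweep readings of any edge have age at most $68\lambda w^2L\le\tau_0/(2\rho)$.

Take $\varepsilon=C\lambda w^2\sqrt\Lambda\big(\rho L^{5/3}+(\rho\sigma^2)^{1/3}L\big)$. For large enough $C$,
$$4\rho h\sqrt W\le4\rho\sqrt W+136\lambda w^2\rho\tau_0^2W^{3/2}\le1. \tag{2}$$

After the first $n(\tau_0)$ sweeps, divide time into epochs of $2h$ rounds. At the start $t_0$ of each epoch, run Theorem 1 on the costs $c(t_0)$, tossing each coin only when it is needed. Answer probes with $\tau_j\ge\tau_0$ from the sweep medians at $t_0$. Answer every other probe by taking $n(\tau_j)\le34\lambda\tau_0^2/\tau_j^2$ readings per edge in the even rounds. At most $h$ such readings are needed.

Every $\tau_j$ is at least $W^{-1/2}$, so (2) gives $2h\le\tau_j/(2\rho)$ and Lemma 5 applies. The costs cannot react to a coin before it is tossed, so the independence condition holds.

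Use the result throughout the next epoch. By (2), no distance moves by more than $4\rho hL\le L/\sqrt W\le\varepsilon$ in that time. The gap is $4\varepsilon\le G$, and the first result is ready by round $G/\rho$. □

**Theorem 5 (S3c: impossibility for every policy).** *Let noise be Gaussian and let $L$ exceed an absolute constant. Suppose an adaptive randomized policy certifies gap $\varepsilon$ at level $1/10$ in some round, on any layered network of length $L$. Then:*

*(a) for static costs and at most $N$ readings, $\varepsilon\ge c\sigma L/\sqrt N$;*

*(b) for oblivious drift, $\varepsilon\ge c\big(\rho L^{3/2}+(\rho\sigma^2)^{1/3}L\big)$;*

*(c) for reactive drift, $\varepsilon\ge c\big(\rho L^{5/3}+(\rho\sigma^2)^{1/3}L\big)$.*

*Proof.* Give all edges of a stage the same cost, so that $\mathrm{OPT}$ is the sum of the stage costs. Adding a constant makes all costs below positive. Call the given round $t$, and keep costs constant after it.

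Suppose two equally likely cost laws give transcripts at total variation distance at most $1/2$. Then no rule identifies the law with probability above $3/4$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices for this.

*Static costs.* Give every stage cost $+\sigma/(2\sqrt N)$, or give every stage cost $-\sigma/(2\sqrt N)$. The divergence is at most $1/2$, and the optima differ by $\sigma L/\sqrt N$. This proves (a).

*The term $\rho L^{3/2}$.* Let $h=\lfloor L/2\rfloor$. In round $u$, give stage $i$ cost $\rho z_i(u-t+h)_+$, with independent uniform signs $z_i$. Even with exact readings, $n\ge L/2$ of the signs remain unseen and uniform. Their sum has atoms of mass at most $n^{-1/2}$, spaced 2 apart. An interval of length $\sqrt n/2$ thus has probability at most $1/4+n^{-1/2}\le1/2$. It follows that $\varepsilon\ge c\rho h\sqrt L$.

*The mixed term.* If $\sigma<2\rho$, the previous term dominates it. Otherwise let $h=\lfloor(\sigma/2\rho)^{2/3}\rfloor$, and give every stage cost $x\rho(u-t+h)_+$ for one sign $x$. The divergence is at most $2\rho^2h^3/\sigma^2\le1/2$, and the optima differ by $2\rho hL$. This completes (b).

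*The term $\rho L^{5/3}$.* Allow exact readings. Put $n=\lfloor L/4\rfloor$, $h=\lfloor n^{2/3}/4\rfloor$ and $B=\rho n$. Draw independent $\xi_i$ with density $f(z)=B^{-1}\cos^2(\pi z/2B)$ on $[-B,B]$, and draw a uniform sign $x$.

Starting in round $t-n-h$, move stage $i$ linearly from 0 to $\xi_i$ over $n$ rounds. Then move every stage by $x\rho$ per round for $h$ rounds. During these $n+h$ rounds, freeze any stage as soon as it is read.

Information about $x$ comes only from first readings in the last $h$ rounds. Each is a fresh $\xi_i$ shifted by $\pm a$, with $a\le\rho h$. Since $\|(\sqrt f)'\|_2=\pi/(2B)$, the two shifted laws have Hellinger affinity at least $1-\pi^2a^2/(2B^2)$. The transcripts have affinity at least $1-\pi^2h^3/(2n^2)\ge1-\pi^2/128$. Their total variation distance is therefore below $1/2$.

Let $U$ be the set of unfrozen stages, so $|U|\ge L/2$. Up to a known number,
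$$\mathrm{OPT}=x\rho h|U|+\sum_{i\in U}\xi_i.$$
Given the transcript, these $\xi_i$ are still independent with density $f$. By Chebyshev's inequality, their sum has size at most $5B\sqrt L\le\rho hL/4$ with probability at least $0.96$, for large $L$. A gap below $\rho hL/4$ would then reveal $x$ with probability at least $0.86$, which is impossible. Together with (b), this proves (c). □

**Corollary 1 (beyond layered networks).** *Let a nonempty family $\mathcal F\subseteq\{0,1\}^E$ be accepted by an oblivious read-once branching program of width $w$. Theorems 2–4 hold for $\min_{z\in\mathcal F}\sum_ez_ec_e$, with length $|E|+1$ and width $2w$. In particular, they apply with polylogarithmic $K$ to the cheapest simple $s$–$g$ path in any directed graph whose underlying graph has bounded pathwidth. Cycles are allowed.*

*Proof.* Use pairs (state, last bit read) as vertices. A transition that sets $z_e=1$ costs $c_e$, and all other transitions cost zero. A final zero-cost stage joins the accepting states to the goal. Reading a transition takes at most one reading of $e$. Probe errors may be dependent, so the first pass of Theorem 2 can share that reading among transitions.

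For paths, order the edges along a path decomposition. At each point only boundedly many vertices meet both processed and unprocessed edges. The state records the selected in- and out-degrees at these vertices and at $s,g$, and how the selected path fragments pair their ends. This is the usual frontier construction (Knuth, *The Art of Computer Programming*, §7.1.4), and it has bounded width. □

**Remark 3 (where the exponent 2 survives).** A deterministic policy with exact readings leaves at least half the stages unread in the last $\lfloor L/2\rfloor$ rounds. These stages can all rise or all fall, which forces gap $c\rho L^2$. So T2′ has the right order for deterministic sensing, the regime of the data-in-motion model (Kahan, 1991; Evans and Kirkpatrick, arXiv:2205.09243). The exponents $5/3$ and $3/2$ measure what randomization gains.

## 5 Routes are harder than values (S4)

**Theorem 6 (S4: naming a route).** *Take a complete network with $w\ge2$ and $L\ge4$, and Gaussian noise. Suppose that, for all admissible costs, a policy names a route of cost at most $\mathrm{OPT}+\varepsilon$ with probability at least $9/10$. Then $\varepsilon\ge c\sigma L^{3/2}/\sqrt N$ for static costs and at most $N$ readings, and $\varepsilon\ge c\rho L^2$ for oblivious drift.*

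*Proof.* We use Assouad's method. Make all edges prohibitively expensive except a chain of $n=\lfloor L/2\rfloor$ two-way choices, followed by one edge if $L$ is odd. In choice $i$, one edge costs $z_i\delta$ for an independent uniform sign $z_i$. The other edges of the chain cost zero. Each wrong choice loses $\delta$, and a route that leaves the chain counts as wrong everywhere.

For static costs, let $N_i$ count the readings in choice $i$. Pinsker's inequality bounds the error probability for that choice below by $\frac12(1-\delta\sqrt{\mathbb EN_i}/\sigma)$. With $\delta=\frac\sigma2\sqrt{n/N}$, Cauchy–Schwarz gives at least $n/4$ wrong choices in expectation.

For drift, let $\delta$ grow from 0 at speed $\rho$ during the last $\lfloor n/2\rfloor$ rounds. At least half the choices go unread in that time, so again at least $n/4$ are wrong in expectation.

In both cases at least $n/8$ choices are wrong with probability at least $1/7$. Hence $\varepsilon\ge n\delta/8$. □

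**Remark 4.** Attri's upper bound is always the cost bound of a named route. Theorem 6 shows that every such certificate keeps the orders $\sigma L$ (when $N$ has order $L$) and $\rho L^2$. The certificates of Sections 3–4 avoid these orders because they never construct the optimal route.

## 6 The price of width (S5)

The factor $K$ contains a power of $\ln L$ for each unit of width. We show that this form is necessary for static costs and Gaussian noise.

**Definition 2 (hard pair).** *A pair is a layered network with single-vertex end layers, together with two finitely supported cost laws $\mu_+$ and $\mu_-$. It has separation $\gamma$ if, for some $a$, the optimum under $\mu_\pm$ has mean $a\pm\gamma$ and variance at most $\gamma^2/100$.*

*Draw a uniform sign $x$ and draw costs from $\mu_x$. For an adaptive randomized strategy with a bounded number of readings, let $n$ be the number it makes and $m$ the final posterior mean of $x$. The pair has rate $\iota$ if $\mathbb Em^2\le\iota\,\mathbb En$ for every such strategy.*

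The two transcript laws have densities $1\pm m$ with respect to their average. Their total variation distance is $\mathbb E|m|$. The sum of their two Kullback–Leibler divergences is
$$\mathrm{KL}_{\rm sym}=2\,\mathbb E\Big[m\ln\frac{1+m}{1-m}\Big]\ge4\,\mathbb Em^2. \tag{3}$$
If $|m|\le1/2$ always, then also $\mathrm{KL}_{\rm sym}\le5\,\mathbb Em^2$.

**Construction.** Start from a pair with parameters $a,\gamma,\iota$. For an integer $D\ge1$, put
$$\kappa=2^{-D-2},\qquad\delta_j=2^{-j-1}\quad(1\le j\le D),\qquad q=2^{13}/\kappa^2.$$
A *cell* consists of $q$ copies of the network in series, in parallel with one bypass path of known cost $qa$.

Given $x$, choose $j$ uniformly. With probability $(1+x\kappa/\delta_j)/2$, set $\theta=\pm\delta_j$ with a uniform sign; otherwise set $\theta=0$. Draw independent signs $y_1,\dots,y_q$ of mean $\theta$, and give copy $i$ costs from $\mu_{y_i}$.

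The new network consists of $q$ cells in series, independent given $x$. Its width is one larger, and its length is multiplied by $q^2\le2^{38D}$.

**Lemma 6 (one cell reveals little).** *A cell has rate $\iota_{\rm cell}=144\kappa^2\iota/D$, and its posterior mean satisfies $|m|\le1/2$.*

*Proof.* Fix a strategy. Let $P_0$ be its transcript law when $\theta=0$, and $P_j$ its law when $\theta=\pm\delta_j$.

Under $P_0$ the posterior of $y$ is a product law. Its means $m_i$ are martingales, and they are orthogonal because each reading changes at most one of them. The other copies can be simulated with private coins, so $\mathbb E_0m_i^2\le\iota\,\mathbb E_0n_i$, where $n_i$ counts readings in copy $i$.

Put $M=\sum_im_i$, $V=\sum_im_i^2$ and $Z=M^2+V$. Then $Z$ is the squared norm of a vector martingale. By Doob's inequality, its running maximum satisfies
$$\mathbb E_0Z^*\le8\iota\,\mathbb E_0n. \tag{4}$$

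Write $\delta=\delta_j\le1/4$. The likelihood ratio of $P_j$ to $P_0$ is
$$R=\tfrac12\prod_i(1+\delta m_i)+\tfrac12\prod_i(1-\delta m_i).$$
Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, we have $e^{-\delta^2V}\le R\le\cosh(\delta M)$. Hence $|R-1|\le\delta^2Z$ whenever $\delta^2Z\le4$.

One reading changes $\sqrt Z$ by at most $2\sqrt2$. So when $\delta^2Z$ first exceeds 1, it is at most 4, and $R\le5$. The event $\{\delta^2Z^*>1\}$ is therefore at most five times as likely under $P_j$ as under $P_0$. Splitting according to this event gives
$$\Gamma_j:=\int\frac{(dP_j-dP_0)^2}{dP_j+dP_0}\le6\,\mathbb E_0\big[\min(1,\delta_j^2Z^*)^2\big].$$
Summing two geometric series gives $\sum_j\delta_j^{-2}\min(1,\delta_j^2z)^2\le3z$. With (4), we obtain $\sum_j\Gamma_j/\delta_j^2\le144\iota\,\mathbb E_0n$.

The average transcript law of the cell is $\frac1{2D}\sum_j(P_j+P_0)$, which is at least $P_0/2$. Its posterior mean is
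$$m=\frac{\sum_j(\kappa/\delta_j)(dP_j-dP_0)}{\sum_j(dP_j+dP_0)}.$$
Thus $|m|\le1/2$, and Cauchy–Schwarz gives
$$\mathbb Em^2\le\frac{\kappa^2}{2D}\sum_j\frac{\Gamma_j}{\delta_j^2}\le\frac{144\kappa^2\iota}{D}\,\mathbb En.\qquad\square$$

**Lemma 7 (amplification).** *After swapping the two labels, the new pair has separation $\gamma'\ge q^2\kappa\gamma/8$ and rate $720\kappa^2\iota/D$.*

*Proof.* *Rate.* The log-likelihood ratio is a sum over cells. Under $x=+$, consider the strategy induced on cell $i$ by simulating the other cells from their $+$ law. By Lemma 6 and the bound after (3), the term for cell $i$ has expectation at most
$$5\iota_{\rm cell}\,\mathbb En_i\le10\iota_{\rm cell}\,\mathbb E_+n_i,$$
where the last step uses $1+m\ge1/2$. Sum over cells and repeat for $x=-$. This gives $\mathrm{KL}_{\rm sym}\le20\iota_{\rm cell}\,\mathbb En$, so (3) gives rate $5\iota_{\rm cell}$.

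*Separation.* A cell has optimum $qa+\min(0,S)$, where $S=\sum_i(\mathrm{OPT}_i-a)$. Given $\theta$, the sum $S$ has mean $q\gamma\theta$ and variance at most $2q\gamma^2$.

The mean of $\min(0,q\gamma\theta)$ is a constant minus $xq\gamma\kappa/4$. Replacing $q\gamma\theta$ by $S$ changes this mean by at most $\gamma\sqrt{2q}\le q\gamma\kappa/8$. Adding $q$ cells gives $\gamma'\ge q^2\gamma\kappa/8$.

Each cell has variance at most $\mathbb ES^2\le q^2\gamma^2$. The total variance is at most $q^3\gamma^2\le\gamma'^2/100$. □

**Theorem 7 (S5: each unit of width costs a power of the logarithm).** *Take the complete network with $2\le w\le\frac1{38}\log_2L$, static costs and Gaussian noise. Every adaptive randomized policy that certifies gap $\varepsilon$ at level $1/10$ from at most $N$ readings has*
$$\varepsilon\ge\frac{\sigma L}{8\sqrt N}\Big(\frac{c\ln L}{w}\Big)^{(w-1)/2}.$$

*Proof.* Put $k=w-1$ and $D=\lfloor\log_2L/(38k)\rfloor\ge1$. Start from a path of $L_0=\lfloor L/q^{2k}\rfloor\ge1$ edges, all of cost $x\delta$. It has separation $L_0\delta$. Its $\mathrm{KL}_{\rm sym}$ equals $4\delta^2\,\mathbb En/\sigma^2$, so (3) gives rate $\delta^2/\sigma^2$.

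The ratio $\gamma/(\text{length}\cdot\sqrt\iota)$ starts at $\sigma$. Each application of Lemma 7 multiplies it by at least $\sqrt D/215$. After $k$ applications, the width is $w$ and the length lies in $[L/2,L]$. Choose $\delta$ so that the final rate is $1/(4N)$. The transcripts are then at total variation distance at most $1/2$, and
$$\gamma\ge\frac{\sigma L}{4\sqrt N}\Big(\frac{\sqrt D}{215}\Big)^k.$$

Pad the network to length $L$, and complete it with prohibitively expensive edges. By Chebyshev's inequality, $\mathrm{OPT}$ lies within $\gamma/2$ of $a+x\gamma$ with probability at least $0.96$. A gap below $\gamma/2$ would reveal $x$ with probability at least $0.86$, which is impossible. Finally, $D\ge\log_2L/(76w)$. □

**Remark 5 (the critical width).** Fix $w\ge2$ and let $N\ge2|E|$. By Theorems 2 and 7, the optimal static gap at level $1/10$ on the complete network is $\sigma LN^{-1/2}(\ln L)^{\Theta(w)}$ as $L\to\infty$. The loss relative to a single path is $L^{o(1)}$ for $w=o(\ln L/\ln\ln L)$. It is a positive power of $L$ when $w$ is a suitable constant multiple of $\ln L$.

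A cell encodes one nested expectation. Related bounds on the information in a stopped sample, also using mixtures of signed means, appear in *Where curvature matters in adaptive estimation of nested expectations* (arXiv:2612.50848).

## Accounting of assumptions and limits

1. **Width.** The factor $K$ is large, and no practical improvement is claimed. Widths between about $\ln L/\ln\ln L$ and $\ln L$ are not settled. Theorem 7 is static, and the best dependence on width under drift remains open.

2. **Worst case.** The bounds use one known $\rho$ and one known $\sigma$. They do not exploit easy cost instances. In Corollary 1 the length parameter counts all edges, and matching lower bounds are proved only for layered networks.

3. **Coverage.** Probabilities include the planner's coins. Theorem 3 requires costs that do not depend on those coins; Theorem 4 covers costs that respond to past sensing.

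4. **Many rounds.** The statements are per round. Replacing $\alpha$ by $\alpha/T$ makes them hold simultaneously over $T$ rounds after the burn-in, at a cost polylogarithmic in $T$. This also covers rounds selected by looking at the certificate.
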